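# When can a bilevel forecaster be trained? An approximability classification for decision-making with contextual information

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecasting model can be fitted to the cost of the decisions it induces by solving a bilevel program. We classify how well this can be done in polynomial time, for every fixed two-stage linear or convex quadratic decision problem whose deterministic version has a unique first-stage solution. There are exactly four cases. The minimum training regret is computable exactly; or approximable within a constant but not within every constant; or approximable within a factor linear in the number of features but not within any constant; or not approximable even within an exponential factor. The negative statements assume P ≠ NP. Two convexity constants of the regret decide the case. We turn them into geometric tests for uncertain demands and uncertain prices. For example, a quadratic problem over a polytope admits an approximation guarantee exactly when no two edges meet at an acute angle. We also obtain a complete dichotomy for linear objectives over polytopes. Among 0/1 problems, only those made of independent binary choices admit a finite guarantee.

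## 1. Introduction

Many operational decisions are made by feeding a point forecast into a deterministic optimization model. Since the forecast matters only through the decision, it is natural to train it on the cost of that decision. This idea has been developed as task-based learning [3], smart predict-then-optimize [2] and application-driven learning [4].

Muñoz, Pineda and Morales [1] set out to find a general-purpose procedure for this training problem. They formulated it as a bilevel program and proposed two methods. One is a big-M reformulation, which is exact but may be slow. The other is a regularization, which is fast but carries no global guarantee. Their three applications behave differently. The newsvendor problem collapses to a linear program, whereas the product placement and strategic producer problems retain complementarity constraints.

This leaves a basic question: *for which decision problems does a fast training method with a global guarantee exist?* NP-hardness of the general formulation does not answer it. It says nothing about a given decision problem, and it does not distinguish problems that can be approximated from those that cannot.

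Our contributions are the following.

- We classify all linear and convex quadratic decision problems that satisfy the uniqueness requirement of [1] and have feasible recourse (Theorem 1 in Section 2). There are four classes, and the class can be computed from the problem data.
- We give polynomial-time training algorithms for the first three classes in Section 3, and lower bounds that separate the classes in Section 4. The guarantees hold for every data set. They need no distributional assumption and do not deteriorate with the sample size.
- We derive geometric criteria in Section 5. The three applications of [1] fall into three different classes. Small changes to a model, such as a third network node or a third period with ramping limits, can remove every guarantee.

Section 6 concludes. Appendix A proves the lower bounds for uncertain prices with unconstrained forecasting coefficients.

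## 2. Mathematical framework and related work

Let $z$ be the here-and-now decision, $s$ the recourse and $y\in\mathbb R^m$ the uncertain parameter. The cost of $z$ is

$$
f(z;y)=\inf_s\Big\{\tfrac12 v^\top Hv+(c+Cy)^\top v\;:\;v=(z,s),\ Av\le b+By\Big\}. \tag{1}
$$

All data are rational and $H$ is positive semidefinite. Outcomes lie in a nonempty rational polyhedron $\mathcal Y\subseteq\mathbb R^m$. Given a forecast $u$, the decision maker minimizes $f(\cdot;u)$.

**Assumption 1.** For every $u\in\mathbb R^m$, the minimum of $f(\cdot;u)$ is finite and attained at a unique point $z(u)$. Moreover, $f(z(u);y)<\infty$ for all $y\in\mathcal Y$.

Uniqueness is the condition used in [1] to ensure non-anticipativity. The *regret* of forecast $u$ under outcome $y$ is

$$
\ell(u,y)=f(z(u);y)-f(z(y);y)\ge0 .
$$

A training instance consists of rational contexts $x_i\in\mathbb R^p$, outcomes $y_i\in\mathcal Y$ and weights $\omega_i>0$, for $i=1,\dots,N$. It also includes a nonempty rational polyhedron $\mathcal W$ of $m\times p$ matrices, which may be the whole space. The training problem is

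$$
L^*=\min_{W\in\mathcal W}L(W),\qquad L(W)=\sum_{i=1}^N\omega_i\,\ell(Wx_i,y_i). \tag{2}
$$

Up to an additive constant, this is the bilevel program of [1] with a linear forecasting model. An algorithm has *ratio* $\rho$ if it returns $W\in\mathcal W$ with $L(W)\le\rho L^*$. Using regret makes this notion insensitive to cost terms that depend only on $y$.

The decision problem is fixed, and the training instance is the input. Throughout, a *constant* may depend on (1) and $\mathcal Y$, but on nothing else.

Write $u_\theta=(1-\theta)u+\theta u'$. Let $\kappa_c,\kappa_q\in[1,\infty]$ be the smallest numbers such that, for all $y\in\mathcal Y$, $u,u'\in\mathbb R^m$ and $\theta\in[0,1]$,

$$
\ell(u_\theta,y)\le\kappa_c\big[(1-\theta)\ell(u,y)+\theta\,\ell(u',y)\big], \tag{3}
$$

$$
\ell(u_\theta,y)\le\kappa_q\max\{\ell(u,y),\ell(u',y)\}. \tag{4}
$$

The value $\infty$ means that no finite number works. These numbers measure how far the regret is from being convex and quasiconvex, respectively. Clearly $\kappa_q\le\kappa_c$.

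We also need the problem of minimum unsatisfied linear relations, Min-ULR. Its input is a nonempty rational polyhedron and a list of weak or strict linear inequalities with positive weights. The goal is a point of the polyhedron that minimizes the total weight of the violated inequalities. Approximating Min-ULR within any constant is NP-hard [7].

**Theorem 1.** *Under Assumption 1, exactly one of the following holds.*

**(A)** *$\kappa_c=1$. Problem (2) can be solved exactly in polynomial time.*

**(B)** *$1<\kappa_c<\infty$. A linear program of polynomial size gives a constant ratio. For some $\varepsilon>0$, ratio $1+\varepsilon$ is NP-hard.*

**(C)** *$\kappa_q<\infty=\kappa_c$. Ratio $O(p)$ is achievable in polynomial time. Problem (2) and Min-ULR reduce to each other in polynomial time, losing only a constant factor in the ratio. In particular, every constant ratio is NP-hard.*

**(D)** *$\kappa_q=\infty$. For every fixed $a>0$, ratio $2^{N^a}$ is NP-hard, even with unit weights.*

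*The class can be computed from (1) and $\mathcal Y$.*

The closest earlier results concern linear objectives. Elmachtoub and Grigas [2] observed that their regret includes the 0–1 classification loss, so minimizing it is NP-hard. Bucarey, Calderón, Muñoz and Semet [6] proved membership in NP. They also showed that zero regret can be recognized in polynomial time when every observed cost vector has a unique optimal decision, and conjectured NP-hardness otherwise. Ban and Rudin [5] solved the newsvendor case by linear programming. Approximation algorithms and hardness results are also known for fitting one rectified linear unit [9, 10], which resembles the producer problem.

The form of Theorem 1 follows the approximability classification of Boolean constraint satisfaction in [11]. Over the reals, Bodirsky, Jonsson and von Oertzen [12] showed that a form of convexity governs the feasibility problem for semialgebraic extensions of linear programming. Our reduction for class D is a quantitative relative of theirs. Exact optimization of piecewise linear valued constraints is studied in [13].

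To our knowledge, Theorem 1 differs from this literature as follows.

- Unlike [2, 5, 6, 9, 10], it determines the class of each individual decision problem, including problems with recourse and uncertain constraints.
- Unlike [1, 3, 4], it gives polynomial-time bounds on regret relative to the global optimum.
- Unlike [12, 13], it concerns approximation, for which quasiconvexity becomes a second threshold.

## 3. Solution strategy

This section proves the algorithmic statements of Theorem 1. We start with a standard consequence of parametric programming.

**Lemma 2.** *The map $z(\cdot)$ is continuous and piecewise affine. The set $\mathbb R^m\times\mathcal Y$ is covered by finitely many rational polyhedra, called cells, on each of which $\ell$ is a rational quadratic polynomial that is convex in $u$. In particular, $\ell$ is continuous.*

*Proof.* Fix an active set in the KKT conditions of a parametric problem of the form (1). The conditions then define a rational polyhedron in the parameter, the solution and the multipliers. Hence the graph of the solution map is a finite union of rational polyhedra. If a block of the solution is unique, the projection of each polyhedron onto the parameter and that block is the graph of an affine function. This proves that $z(\cdot)$ is piecewise affine.

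The recourse problem at $(z(u),y)$ is feasible and bounded below, so it has a solution. Within each polyhedron of its solution graph, select the recourse of least norm. This is the unique solution of another parametric quadratic program, so it is piecewise affine.

Thus, on each of finitely many polyhedra, an optimal $v=(z(u),s)$ is affine in $(u,y)$. Substituting it in (1) gives a quadratic polynomial that is convex in $u$. The term $f(z(y);y)$ is treated in the same way. Continuity follows because the cover is finite and closed. ∎

The cells are computable, and (3) and (4) are first-order statements over the reals. Quantifier elimination [18] therefore decides the class.

Assigning a cell to each sample turns (2) into a convex quadratic program of polynomial size. Such programs are solvable in polynomial time and have solutions of polynomial bit size [15]. Consequently, (2) has a minimizer, and we may intersect $\mathcal W$ with a box of polynomial bit size. All forecasts then lie in a known cube $D$.

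We can also compute a polynomially bounded integer $\sigma$ such that the optimal values of all these programs have denominators at most $2^\sigma$. In particular, either $L^*=0$ or $L^*\ge2^{-\sigma}$.

### 3.1. Class A

Here $L$ is convex. The ellipsoid method [16] finds $W\in\mathcal W$ with $L(W)<L^*+2^{-2\sigma}$. Choose for each sample a cell containing $(Wx_i,y_i)$, and solve the resulting quadratic program. Its value lies in $[L^*,L^*+2^{-2\sigma})$. By the bound on denominators, it equals $L^*$.

### 3.2. Polytopes around the level sets of the regret

**Lemma 3.** *Given rational $y\in\mathcal Y$ and $t\ge0$, one can compute in polynomial time a set $V(y,t)$ of constant cardinality such that*

$$
\{u\in D:\ell(u,y)\le t\}\subseteq\operatorname{conv}V(y,t),\qquad \ell(v,y)\le(4m+2)t\quad\text{for all } v\in V(y,t).
$$

*Proof.* Let $P\subseteq D$ be the set of $u\in D$ for which $(u,y)$ lies in a given cell. Let $Q$ be the quadratic that equals $\ell(\cdot,y)$ on $P$, and let $u_0$ minimize $Q$ on $P$. Discard the cell if $P$ is empty or $Q(u_0)>t$. Otherwise write

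$$
Q(u)=Q(u_0)+\nabla Q(u_0)^\top(u-u_0)+\sum_j d_j\big(g_j^\top(u-u_0)\big)^2,
$$

with at most $m$ rational squares and $d_j>0$. Every term is nonnegative on $P$. Choose rational $r_j\ge 0$ with $t\le d_jr_j^2\le4t$, and put

$$
P'=\{u\in P:\ \nabla Q(u_0)^\top(u-u_0)\le t,\ \ |g_j^\top(u-u_0)|\le r_j\ \ \forall j\}.
$$

Then $P'$ contains $\{u\in P:Q(u)\le t\}$, and $Q\le(4m+2)t$ on $P'$. Take the vertices of all these polytopes. The dimension, the number of cells and the number of inequalities are constant. ∎

Let $\eta=2^{-\sigma}/\sum_i\omega_i$. Use the levels $\mathcal T=\{0,\eta,2\eta,4\eta,\dots\}$, stopping above an upper bound for every $\ell(\cdot,y_i)$ on $D$. There are polynomially many levels.

### 3.3. Class B

Solve the linear program

$$
\begin{aligned}
\min_{W\in\mathcal W,\ \lambda\ge0}\quad&\sum_i\omega_i\sum_{t\in\mathcal T}\sum_{v\in V(y_i,t)}t\,\lambda_{itv}\\
\text{s.t.}\quad&Wx_i=\sum_{t,v}\lambda_{itv}v,\qquad\sum_{t,v}\lambda_{itv}=1\qquad\forall i.
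\end{aligned}\tag{5}
$$

Take a minimizer of (2) and round each regret up to the next level. Lemma 3 gives a feasible point of (5) of value at most $2L^*+\eta\sum_i\omega_i$, and of value zero if $L^*=0$. Hence (5) has value at most $3L^*$.

Conversely, take a solution of (5). Apply Carathéodory's theorem to the points $(v,t)\in\mathbb R^{m+1}$. It lets us use at most $m+2$ points for each sample without changing $W$ or the objective. Repeated use of (3) gives

$$
\ell(Wx_i,y_i)\le\kappa_c^{m+1}(4m+2)\sum_{t,v}t\,\lambda_{itv}.
$$

The ratio is therefore at most $3(4m+2)\kappa_c^{m+1}$.

### 3.4. Class C

Describe each $\operatorname{conv}V(y_i,t)$ by at most $\nu$ linear inequalities, where $\nu$ is constant. Substitute $u=Wx_i$, and give each inequality the weight $\omega_i\max\{t,\eta\}$. This is a Min-ULR instance over $\mathcal W$. Let $E(W)$ be its objective, and write $\ell_i=\ell(Wx_i,y_i)$.

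An inequality at level $t$ can be violated only if $\ell_i>t$. Sample $i$ therefore contributes at most $\nu\omega_i(\eta+2\ell_i)$ to $E(W)$, and contributes nothing if $\ell_i=0$. Thus $\min E\le3\nu L^*$.

For any $W\in\mathcal W$, let $t$ be the smallest level with $Wx_i\in\operatorname{conv}V(y_i,t)$. Carathéodory's theorem and (4) give $\ell_i\le\kappa_q^m(4m+2)t$. If $t>0$, an inequality of the preceding level is violated, and its weight is at least $\omega_it/2$. Hence

$$
L(W)\le(8m+4)\kappa_q^m\,E(W).
$$

So (2) reduces to Min-ULR in $mp$ variables with a constant loss.

Min-ULR in $n$ variables has ratio $n+1$ by the Helly argument of [8]. We recall it in local-ratio form [17]. While the inequalities of positive residual weight are jointly infeasible on the polyhedron, find an inclusion-minimal infeasible subset. By Helly's theorem it has at most $n+1$ members. Subtract its smallest residual weight from each member. At the end, return a point satisfying all inequalities that still have positive residual weight.

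Let $\Delta$ be the sum of the smallest residual weights over all rounds. The returned point costs at most $(n+1)\Delta$. Every point violates a member of each chosen subset, so every point costs at least $\Delta$. This proves ratio $O(p)$ for class C.

## 4. Limits of training

We now prove the hardness statements. Each reduction uses the regret along one line.

Fix rational $y$, $u$ and $d\ne0$, a polytope $\Xi$, and affine functions $t_i(\xi)$. Take

$$
\mathcal W=\{[\,d\xi^\top,\ d,\ u\,]:\xi\in\Xi\},
$$

and let $x_i$ consist of the coefficients of $t_i$ followed by $1$. Then $Wx_i=u+t_i(\xi)d$. We can therefore create any objective $\sum_i\omega_i\,\ell(u+t_i(\xi)d,y)$ over $\Xi$.

By Lemma 2, there is a constant $k$ with the following property. On any segment, $\ell(\cdot,y)$ has at most $k$ pieces, each a monotone convex quadratic. For rational data, the breakpoints are rational and computable in polynomial time.

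**Lemma 4.** *Suppose $\kappa_c=\infty$. Given an integer $M$, one can find rational $(y,u,u',\theta)$ violating (3) with constant $M$ in time polynomial in $\log M$. The same holds for (4) if $\kappa_q=\infty$.*

*Proof.* Use rational coordinates on the affine hull of $\mathcal Y$. By continuity, the violating tuples with $y\in\operatorname{relint}\mathcal Y$ and $0<\theta<1$ form a nonempty open set. It is described by a constant number of polynomials, of constant degree and in a constant number of variables, with coefficients of $O(\log M)$ bits. In fixed dimension, cylindrical algebraic decomposition [18] runs in polynomial time and supplies a rational point in each full-dimensional cell. ∎

### 4.1. Class B: a concave kink

Since $\kappa_c>1$, the regret is nonconvex on some rational segment for some rational $y$. Its pieces are convex, so its derivative drops at a breakpoint $u$. For a sufficiently short rational $d$,

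$$
\ell(u+td,y)+\ell(u-td,y)=\alpha-\beta|t|+\gamma t^2\qquad(|t|\le1),
$$

where $\alpha,\beta>0$ and $0\le\gamma\le\beta/100$.

Take a graph with $n$ vertices, $M$ edges and maximum cut $\chi\ge M/2$. Let $\Xi=[0,1]^n$. For each edge $ij$, use two samples with $t=\pm(\xi_i-\xi_j)$. The convex function $\sum_{ij}|\xi_i-\xi_j|$ has maximum $\chi$ on the cube, attained at a vertex. Therefore

$$
\alpha M-\beta\chi\le L^*\le\alpha M-0.99\,\beta\chi .
$$

Ratio $1+\beta/(200\alpha)$ would estimate $\chi$ within a factor $0.98$. This is NP-hard, since Max-Cut is NP-hard to approximate within any factor above $16/17$ [19].

### 4.2. Class C: a long plateau

**Lemma 5.** *Suppose $\kappa_c=\infty$, and let $K\ge\max\{2,\kappa_q\}$ be an integer. Given an integer $R\ge1$, one can find, in time polynomial in $\log R$, rational $y,u,d$ and $h>0$ such that $\psi(t)=\ell(u+td,y)/h$ satisfies*

$$
\psi(0)\le1/R,\qquad\psi\le K\ \text{ on }[0,R],\qquad\psi\ge1/K\ \text{ on }[1,R].
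$$

*Proof.* Apply Lemma 4 to (3) with $M=(2KR)^k$. Reverse the segment if necessary so that $\theta\le1/2$. Let $\varphi(t)=\ell(u_t,y)/\ell(u_\theta,y)$. Then

$$
\varphi(\theta)=1,\qquad\varphi(0)<2/M\le1/(KR),\qquad\theta\varphi(1)<1/M .
$$

Inequality (4) on $[0,t']$ first gives $\varphi(t')\ge1/K$ for $t'\in[\theta,1]$. It then gives

$$
\varphi(t)\le K\varphi(t')\qquad\text{for }0\le t\le t',\ \ \theta\le t'\le1. \tag{6}
$$

The positive function $\varphi(t)/t$ falls by a factor greater than $M$ between $\theta$ and $1$. Hence some piece $[a,b]\subseteq[\theta,1]$ satisfies

$$
\frac{\varphi(b)}b\le\frac1{2KR}\,\frac{\varphi(a)}a .
$$

Together with (6), this implies $b\ge2Ra$. For $a\le t\le Ra$, convexity on the piece gives

$$
\varphi(t)\le\varphi(a)+\frac tb\,\varphi(b)\le2\varphi(a).
$$

Take $\psi(t)=\varphi(at)/\varphi(a)$. The upper bound on $[1,R]$ was just proved. The upper bound on $[0,1]$ and the lower bound on $[1,R]$ follow from (6). Finally, $\psi(0)\le K\varphi(0)\le1/R$. ∎

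Consider a Min-ULR instance with optimal value $E^*$. If $E^*=0$, linear programming solves it, so assume $E^*>0$.

Every feasible subsystem has a solution of polynomial bit size. We may therefore bound the polyhedron, and replace strict inequalities by slightly tightened weak ones, without changing $E^*$. Write the inequalities as $a_i^\top w\le b_i$, with weights $\omega_i$.

The smallest achievable maximum violation of any subsystem is the value of a linear program. Hence there is $\delta>0$, of polynomial bit size, such that a subsystem satisfiable up to error $\delta$ is exactly satisfiable.

Choose $R$ larger than $\sum_i\omega_i/\min_i\omega_i$ and than every possible violation divided by $\delta$. Let $\Xi$ consist of the pairs $(w,t)$ with $w$ in the polyhedron and

$$
0\le t_i\le R,\qquad a_i^\top w-b_i\le\delta t_i\qquad\forall i.
$$

Minimize $\sum_i\omega_i\psi(t_i)$ over $\Xi$.

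At an optimal $w$ for Min-ULR, put $t_i=0$ for satisfied inequalities and $t_i=R$ for the others. The cost is at most $KE^*+\sum_i\omega_i/R\le(K+1)E^*$.

Conversely, given any $(w,t)\in\Xi$, the inequalities with $t_i<1$ are simultaneously satisfiable, and linear programming finds a solution. The remaining inequalities have total weight at most $K\sum_i\omega_i\psi(t_i)$. Ratio $\rho$ for (2) thus gives ratio $K(K+1)\rho$ for Min-ULR.

### 4.3. Class D: a high barrier

**Lemma 6.** *Suppose $\kappa_q=\infty$. Given an integer $R\ge2$, one can find, in time polynomial in $\log R$, rational $y,u,d$ and $h>0$ such that $\psi(t)=\ell(u+td,y)/h$ satisfies*

$$
\psi(0),\psi(1)\le1/R,\qquad\psi(t)\ge\min\{t,1-t\}^2\quad(0\le t\le1).
$$

*Proof.* Apply Lemma 4 to (4) with $M=R^{k+2}$. Normalize the regret on the resulting segment to have maximum $1$. There are at most $k+1$ breakpoints, including the endpoints. Hence one of the intervals $[R^{-j-1},R^{-j})$, $0\le j\le k+1$, contains no breakpoint value.

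Call a breakpoint *low* if its value is below this interval, and *high* otherwise. Both endpoints are low, and a breakpoint attaining the maximum is high. Restrict to the segment between the nearest low breakpoints on either side of a high one. Reparametrize it by $[0,1]$ and divide by $R^{-j}$. This defines $\psi$, with $\psi(0),\psi(1)\le1/R$.

Between high breakpoints, $\psi\ge1$ by monotonicity. On the first piece $[0,t_1]$, it is a nonnegative increasing convex quadratic, so all its coefficients are nonnegative. Therefore $\psi(t)\ge(t/t_1)^2\psi(t_1)\ge t^2$ there. The last piece is symmetric. ∎

We reduce from positive one-in-three satisfiability [20]. Let $\Xi=[0,1]^n$, and use one sample with $t=\xi_j$ for each variable. For a clause whose three variables sum to $S$, use two samples with $t=(S-1)/3$ and $t=(1-S)/3$. All weights equal one.

A satisfying assignment makes every $t$ equal to $0$ or $1$. Then $L^*\le Nh/R$.

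Suppose there is no satisfying assignment. If some $\xi_j$ lies in $[1/12,11/12]$, its sample costs at least $h/144$. Otherwise, round $\xi$ and choose a violated clause. Its sum satisfies $S<1/4$ or $S>7/4$. One of its two samples then has $t\in[1/4,2/3]$ and costs at least $h/16$. Thus $L^*\ge h/144$.

Choosing $R>144N\,2^{N^a}$ proves (D) and completes the proof of Theorem 1. ∎

## 5. Applications

We now identify the class of concrete problems. One observation is used repeatedly:

$$
\text{if }\ell(\cdot,y)\text{ is bounded but not identically zero on a ray from }y,\text{ then }\kappa_c=\infty. \tag{7}
$$

Indeed, (3) would give $\ell(y+d,y)\le\kappa_c\,\theta\,\ell(y+d/\theta,y)$, which tends to zero as $\theta\to0$.

Call a nonnegative function *almost quasiconvex* if it satisfies (4) with a finite constant. A nonnegative combination of functions with common constant $K$ has constant $2K$. A *fiber* of a map is the preimage of a point.

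**Lemma 7.** *Let $g$ be a continuous piecewise affine map on $\mathbb R^m$.*

*(i) Suppose $g$ is bounded or is linear on each of finitely many polyhedral cones covering $\mathbb R^m$. If all its fibers are convex, then $\|g(\cdot)-a\|$ is almost quasiconvex, uniformly in $a$.*

*(ii) If $g$ is real-valued, nonnegative and bounded, and its zero set is convex, then $g$ is almost quasiconvex.*

*Proof.* The map $g$ is Lipschitz. For (i), it suffices to prove

$$
\|g(u_\theta)-g(u)\|\le K\|g(u')-g(u)\|. \tag{8}
$$

Fix affine pieces $P\ni u$ and $P'\ni u'$. Consider the linear system $\bar u\in P$, $\bar u'\in P'$, $g(\bar u)=g(\bar u')$.

If it is feasible, Hoffman's error bound [21] gives a solution within distance $O(\|g(u')-g(u)\|)$ of $(u,u')$. The map $g$ is constant on $[\bar u,\bar u']$, so (8) follows from Lipschitz continuity.

If it is infeasible, which cannot happen for cones, the polyhedra $g(P)$ and $g(P')$ are at positive distance. Then (8) follows from boundedness. There are finitely many pairs of pieces, so $K$ is uniform.

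For (ii), on each piece either $g$ is bounded away from zero, or Hoffman's bound gives $\operatorname{dist}(u,g^{-1}(0))=O(g(u))$. If either endpoint lies in a piece of the first kind, use boundedness. Otherwise, use Lipschitz continuity and convexity of the zero set. ∎

### 5.1. Newsvendor problem

For $f(z;y)=dz-r\min\{z,y\}$ with $r>d>0$, one has $z(u)=u$. The regret is convex, so the problem is in class A. This recovers the reduction in [1, 5].

### 5.2. Product placement problem

We first treat uncertain demands in general.

**Theorem 8.** *Suppose Assumption 1 holds, $H=0$, $C=0$, $b=0$ and $z(\mathcal Y)=z(\mathbb R^m)$. Then $\kappa_q<\infty$ if and only if every fiber of $z(\cdot)$ is convex.*

*Proof.* The regret lies between two positive constant multiples of $\|z(u)-z(y)\|$. The upper bound is Lipschitz continuity of the value of a linear program in its right-hand side. The lower bound is Hoffman's bound for the system $Av\le By$, $c^\top v\le f(z(y);y)$, whose matrix does not depend on $y$.

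The pieces of $z(\cdot)$ are cones, so Lemma 7(i) proves sufficiency. Conversely, every fiber is the zero set of $\ell(\cdot,y)$ for some $y\in\mathcal Y$. A nonconvex zero set makes $\kappa_q$ infinite. ∎

In the placement model of [1], stock $z\ge0$ is placed at the nodes of a network at positive unit costs. It can then be shipped along arcs at nonnegative costs. Unmet demand incurs a penalty above the placement cost. Take $\mathcal Y=\mathbb R^m_+$, and assume that $z(u)$ is unique.

We have $z(z(u))=z(u)$. Otherwise, a cheaper way to meet demand $z(u)$, combined with the optimal flow for $u$, would give a cheaper way to meet $u$. Hence Theorem 8 applies.

Also, $z(u)=0$ for $u\le0$, so (7) applies to the ray from $y=(1,\dots,1)$ through the origin. Every network is therefore in class C or D, according to whether its fibers are convex. If every shipping cost exceeds every placement cost, a case discussed in [1], then $z(u)=u^+$ and the class is C.

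Three nodes suffice for class D. Take placement costs $3$, penalties $4$, an arc $1\to2$ of cost $1$, and an arc $1\to3$ of cost $2$. With $t^-=(-t)^+$,

$$
z(u)=\Big(u_1^+,\ \ (u_2-u_1^-)^+,\ \ \big(u_3-(u_1^--u_2^+)^+\big)^+\Big).
$$

The fiber of $(0,0,1)$ contains $(-1,1,1)$ and $(-1,-1,2)$, but not their midpoint.

**Proposition 9.** *For this network, deciding whether $L^*=0$ is NP-hard, even with unconstrained $W$ and unit weights.*

*Proof.* A sample with outcome $y\ge0$ has zero regret exactly when $z(Wx)=y$. If $y>0$, this forces $Wx=y$.

Use three such samples to fix three columns of $W$ to a basis of positive vectors. Any linear combination of the other columns, plus any rational constant vector, is now available as a forecast. Using outcome $(1,1,1)$, we can require any such expression to vanish.

For each Boolean variable, introduce columns $a,b,b'$, and impose the following conditions.

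- The forecasts $(1,-1,1)\pm a$ yield $(1,0,1)$. This means $a=se_2$ with $|s|\le1$.
- The forecasts $(1,1,0)-b$ and $(1,1,0)-b'$ yield $(1,1,0)$. This means $b=te_3$ and $b'=t'e_3$ with $t,t'\ge0$.
- The forecasts $(-1,0,2)+a-b$ and $(-1,0,2)-a-b'$ yield $(0,0,1)$. This means $t=s^+$ and $t'=s^-$.
- The equation $b+b'=e_3$ holds. This means $|s|=1$.

The possible values of $b$ are exactly $0$ and $e_3$. The equations $b_i+b_j+b_k=e_3$ now encode positive one-in-three satisfiability. ∎

### 5.3. Strategic producer problem

Let $Z\subset\mathbb R^m$ be a full-dimensional rational polytope. Consider

$$
f(z;y)=\tfrac12z^\top Hz-y^\top z\quad(z\in Z),\qquad H\succ0,\qquad\mathcal Y=\mathbb R^m. \tag{9}
$$

The modified producer model of [1] is the case $m=1$. Its outcome is $\alpha'_i/\beta'_i$ and its sample weight is $\beta'_i$. Higher dimensions allow several products or periods.

**Theorem 10.** *Measure angles in the inner product $\langle z,z'\rangle=z^\top Hz'$. Problem (9) is in class C if no two edges of $Z$ meet at an acute angle at a vertex. Otherwise it is in class D, and ratio $2^{N^a}$ is NP-hard even for unconstrained $W$ (with weighted samples).*

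*Proof.* Replace forecasts and outcomes by their images under $H^{-1}$. Then $z(u)=\Pi u$, the projection onto $Z$. The regret is bounded in $u$, so $\kappa_c=\infty$ by (7).

For each facet $F$, let $a_F$ be an outer normal and $s_F\ge0$ the slack of the corresponding inequality. Write $y-\Pi y=\sum_F\lambda_Fa_F$, where $\lambda_F\ge0$ and only facets containing $\Pi y$ occur. Then

$$
\ell(u,y)=\sum_F\lambda_F\,s_F(\Pi u)+\tfrac12\|\Pi u-\Pi y\|^2. \tag{10}
$$

*No acute angle.* The fibers of $\Pi$ are translates of normal cones. By Lemma 7(i), the last term of (10) is almost quasiconvex, uniformly in $y$. By Lemma 7(ii), it remains to show that each $\Pi^{-1}(F)$ is convex.

At a vertex $v$, the edge directions $e_j$ lie in an open halfspace and have pairwise nonpositive inner products. They are therefore linearly independent. Their Gram matrix $\Gamma$ is positive definite with nonpositive off-diagonal entries.

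The projection of $u$ onto $v+\operatorname{cone}(e_j)$ is $v+\sum_j\xi_je_j$, where

$$
\xi\ge0,\qquad\Gamma\xi\ge r,\qquad\xi^\top(\Gamma\xi-r)=0,\qquad r_j=\langle u-v,e_j\rangle .
$$

As in [22], $\xi$ is the least element of $\{\zeta\ge0:\Gamma\zeta\ge r\}$. To see this, let $\zeta$ belong to that set and put $d=(\xi-\zeta)^+$. Complementarity and the signs of $\Gamma$ give

$$
0\ge d^\top\Gamma(\xi-\zeta)\ge d^\top\Gamma d,
$$

so $d=0$. Since the constraints are jointly linear in $(\zeta,u)$, each $\xi_j$ is a convex function of $u$.

Now take $u_0\in\Pi^{-1}(F)$ and a vertex $v$ of the smallest face containing $\Pi u_0$. Near $\Pi u_0$, the polytope coincides with its tangent cone at $v$. Near $u_0$, the set $\Pi^{-1}(F)$ therefore coincides with a convex set $\{\xi_j\le0\}$.

Thus $\Pi^{-1}(F)$ is locally convex. It is closed, and it is connected because it contains $F$ and every segment $[u,\Pi u]$ starting in it. By Tietze's theorem, a closed, connected, locally convex subset of $\mathbb R^m$ is convex [23]. Hence $\kappa_q<\infty$.

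*An acute angle.* Suppose edge directions $e,e'$ at $v$ satisfy $\langle e,e'\rangle>0$. Let $G$ be the edge along $e$. Choose $n$ whose set of maximizers on $Z$ is the edge along $e'$. Then $\langle n,e'\rangle=0$ and $\langle n,e\rangle<0$.

For small $\delta>0$, both $v+2n$ and $v+2\delta e$ project into $G$. Consider their midpoint $\bar u=v+n+\delta e$. Its nearest point in $G$ is $v$, since $\langle\bar u-v,e\rangle<0$. However, $\langle\bar u-v,e'\rangle>0$, so $\Pi\bar u\ne v$. Therefore $\Pi\bar u\notin G$.

Let $n_G$ have $G$ as its set of maximizers. Then

$$
\ell(u,v+\Lambda n_G)=\Lambda\langle n_G,v-\Pi u\rangle+\tfrac12\|\Pi u-v\|^2. \tag{11}
$$

As $\Lambda\to\infty$, this stays bounded at the two endpoints and diverges at $\bar u$. Hence $\kappa_q=\infty$. The statement for unconstrained $W$ is proved in Appendix A.2. ∎

The theorem has the following consequences.

- The producer of [1] is in class C.
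- With several products and box capacities, the problem is in class C exactly when $H$ is diagonal. Any nonzero cross-price term puts it in class D.
- Take $H=I$, outputs in $[0,1]$ and ramping limits $|z_t-z_{t+1}|\le\rho$, with $0<\rho<1$. Two periods give a hexagon with angles of $90^\circ$ and $135^\circ$, so the class is C. With three or more periods, the edge directions $e_1$ and $e_1+e_2+e_3$ meet at the vertex $\rho e_2$, so the class is D.

Class B also occurs. Consider an uncapacitated producer with $f(z;y)=z^2+(z^+)^2-yz$. Then $z(u)=u/2$ for $u\le0$ and $z(u)=u/4$ for $u\ge0$. The regret lies between $(u-y)^2/16$ and $(u-y)^2/2$. For $y<0$, it has a concave kink at $u=0$. Thus $1<\kappa_c\le8$.

### 5.4. Linear objectives

Finally, consider maximizing $y^\top z$ over a rational polytope $Z$ of positive dimension. Working in its affine hull, we take $Z$ to be full-dimensional in $\mathbb R^m$, and we let $\mathcal Y=\mathbb R^m$.

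Assumption 1 fails here because of ties. Following [2, 6], let $Z(u)$ be the optimal face for $u$ and use the pessimistic regret

$$
\ell(u,y)=\max_{z'\in Z}y^\top z'-\min_{z\in Z(u)}y^\top z .
$$

An edge *leaves* a facet $F$ if exactly one of its endpoints lies in $F$. Orient its direction $e$ away from $F$. We say that $Z$ has the *sliding property* if, for every such pair $(F,e)$,

$$
F+\varepsilon e\subseteq Z\quad\text{for some }\varepsilon>0 .
$$

The proof below shows that this is equivalent to local convexity of the normal fan. Leung and Reiner [14] introduced that notion for simple polytopes, in toric geometry, and showed that it holds when there are no acute angles.

**Theorem 11.** *Fix $Z$.*

*(i) If $Z$ has the sliding property, training has ratio $O(p)$ in polynomial time and is equivalent to Min-ULR as in Theorem 1(C).*

*(ii) Otherwise, deciding whether $L^*=0$ is NP-hard, even with unconstrained $W$ and unit weights. Hence no finite ratio is achievable in polynomial time unless P = NP.*

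*Proof.* For a face $G$, let $O_G=\{u:Z(u)\subseteq G\}$. This is an open cone.

(i) We claim that

$$
O_F=\{u:\ u^\top e<0\ \text{ for every edge direction }e\text{ leaving }F\}. \tag{12}
$$

If $u\in O_F$, sliding an optimal point along $e$ gives a feasible point outside $F$, so $u^\top e<0$. Conversely, suppose the inequalities hold, and take a vertex maximizing $u$ on $F$. Its edges within $F$ do not improve the objective, and its other edges strictly worsen it. Hence $Z(u)\subseteq F$.

Linear programming duality provides $\lambda_F\ge0$ such that

$$
\max_{z'\in Z}y^\top z'-y^\top z=\sum_F\lambda_Fs_F(z).
$$

At a vertex, each slack is either zero or between two positive constants. Hence $\ell(u,y)$ lies within constant factors of $\sum_F\lambda_F\mathbf 1[u\notin O_F]$. By (12), it lies within constant factors of a weighted count of violated strict inequalities. This gives the reduction to Min-ULR and ratio $O(p)$.

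For the reverse reduction, take a short segment crossing the common facet of two normal cones transversally. Choose $y$ inside the first cone. The regret is zero before the crossing and a positive constant from the crossing on. Rescaling gives the function required in Lemma 5, and Section 4.2 applies.

(ii) If sliding fails for $(F,e)$, then $e$ is not a feasible direction at some vertex $v_2\in F$. Hence some $u_2\in O_{v_2}$ satisfies $u_2^\top e>0$. Let the edge run from $v_1\in F$ to $v_3\notin F$, and choose $n$ whose optimal face is that edge. For small $\delta>0$,

$$
2n-\delta u_2\in O_{v_1},\qquad3\delta u_2\in O_{v_2},\qquad n+\delta u_2\in O_{v_3}. \tag{13}
$$

Thus two points of $O_F$ have a midpoint outside the closure of $O_F$. Appendix A.1 derives NP-hardness from this. ∎

Part (ii) proves the conjecture of [6], and the theorem identifies exactly the fixed polytopes for which it holds.

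The difficulty is not confined to tied outcomes. In the reduction, positive regret is bounded below by a constant. Perturbing the outcomes by exponentially small amounts therefore makes their optimal decisions unique and keeps ratio $2^{N^a}$ NP-hard.

**Corollary 12.** *Every zonotope has the sliding property. A 0/1 polytope has it if and only if it is affinely isomorphic to a cube.*

*Proof.* Write a zonotope as $v_0+\sum_j[0,g_j]$, with pairwise nonparallel $g_j$. An edge leaving a facet is parallel to a generator that is held at one of its endpoints on that facet. Moving this summand inward slides the facet within the zonotope.

A triangular face $abc$ violates sliding. Choose a facet containing $a$ and $b$ but not $c$. Then $b+\varepsilon(c-a)$ lies in the affine hull of the triangle but outside the triangle, and hence outside $Z$.

A two-dimensional face of a 0/1 polytope is a triangle or a parallelogram. Under sliding, all such faces are therefore centrally symmetric, so the polytope is a zonotope [24, §7.3]. Its generators are edge vectors, with entries in $\{0,\pm1\}$. Each coordinate has range at most one, so the generators have disjoint supports. The polytope is thus an affine cube. ∎

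For zonotopes, the regret is exactly

$$
\sum_j|y^\top g_j|\ \mathbf 1\big[(y^\top g_j)(u^\top g_j)\le0\big].
$$

The ratio is then $mp+1$, even if the generators are part of the input. This covers ranking over the permutahedron. In contrast, choosing one of three alternatives with unrestricted payoffs already admits no finite ratio.

## 6. Conclusions

Two properties of the regret determine which guarantees a fast bilevel training method can offer. Convexity up to a constant permits a constant ratio. Quasiconvexity up to a constant permits a ratio linear in the number of features. Without the latter, even exponential ratios are NP-hard. The same algorithms serve every decision problem within a class, and the geometric tests show which modeling choices change the class.

The results concern worst-case training regret and do not exclude good performance of heuristics on typical data. The constants depend on the fixed decision problem and may be large. The lower bounds of Theorem 1 use constraints on $W$, which we removed in Proposition 9 and in the inapproximable cases of Theorems 10 and 11. We have not determined the best ratio in class C, only that it is tied to the best ratio for Min-ULR. Integer recourse and multistage models remain outside the classification.

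## Appendix A. Hardness with unconstrained coefficients

Dinur, Regev and Smyth [25] proved that, for every fixed $r\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $r$-colorable. We use the following consequence.

**Lemma 13.** *Fix a norm $\|\cdot\|_*$ on $\mathbb R^m$. It is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those admitting no vectors $w_i\in\mathbb R^m$ with*

$$
\tfrac34\le\|w_i\|_*\le\tfrac32\ \text{ for all vertices},\qquad\|w_i+w_j+w_k\|_*\le\tfrac32\ \text{ for all hyperedges}. \tag{14}
$$

*Proof.* Partition the ball of radius $3/2$ into a constant number of sets of diameter at most $1/4$. Color vertex $i$ by the set containing $w_i$. A monochromatic hyperedge would satisfy $\|w_i+w_j+w_k\|_*\ge9/4-1/2>3/2$. Hence (14) yields a proper coloring with a constant number of colors. ∎

Let $\mathcal K$ be the normal cone at a vertex $v$ of $Z$. It is pointed and has nonempty interior. For rational $\bar c\in\operatorname{int}\mathcal K$, define the norm

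$$
\|w\|_*=\min\{t:\ t\bar c\pm w\in\mathcal K\}.
$$

Rescaling $\bar c$ rescales this norm. We use two immediate properties.

- If $\|w\|_*<1$, then $\bar c\pm w\in\operatorname{int}\mathcal K$.
- If both points $\bar c\pm w$ are within $\|\cdot\|_*$-distance $1/2$ of $\mathcal K$, then $\|w\|_*\le3/2$.

For a set $S$ and a point $\bar u$, both reductions encode the system

$$
\bar u\pm w_i\in S,\qquad\bar c\pm w_i\in\mathcal K,\qquad\bar c\pm(w_i+w_j+w_k)\in\mathcal K. \tag{15}
$$

Suppose $\bar u\pm a\in S$ and $\|a\|_*<1$. A proper 2-coloring then solves (15), with $\operatorname{int}\mathcal K$ in place of $\mathcal K$, by taking $w_i=\pm a$.

### A.1. Proof of Theorem 11(ii)

If the facet normals split into two nonempty sets spanning complementary subspaces, a rational change of coordinates makes $Z$ a product. Sliding fails in one factor. Outcomes supported on that factor make the other rows of $W$ irrelevant. We may therefore assume that no such splitting exists.

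A sample whose outcome has optimal face $G$ has zero regret exactly when its forecast lies in $O_G$.

*Fixing constants.* We claim that, for every $\varepsilon>0$, there is a finite set of conditions of the form $Tx\in O_{v'}$, with $v'$ a vertex and $x\in O_{v'}$ rational, that forces

$$
\|T/\lambda-I\|<\varepsilon\quad\text{for some }\lambda>0 .
$$

Otherwise, enumerate all such conditions and choose a counterexample of norm one for each initial segment. A limit $T\ne0$ maps every vertex normal cone into itself. Each facet normal spans an intersection of these cones, so it is an eigenvector of $T$ with nonnegative eigenvalue. Distinct eigenvalues would split the normals. Hence $T$ is a positive multiple of $I$, a contradiction. The identity satisfies all the conditions, and the finite set depends only on $Z$ and $\varepsilon$.

*The reduction.* Take $S=O_F$ from (13). Let $U$ be a small open ball around the midpoint in (13), at positive distance from $S$. Then

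$$
\mu=\inf\{\|a\|_*:\ u\pm a\in S\text{ for some }u\in U\}
$$

is positive and finite. Rescale $\bar c$ so that $3/4<\mu<1$. By openness, there are rational $\bar u\in U$ and $a$ with $\bar u\pm a\in S$ and $\|a\|_*<1$.

Choose $\varepsilon$ so that $\|T-I\|<\varepsilon$ implies $T\bar u\in U$ and $\|T\bar c-\bar c\|_*\le1/2$.

Write $W=[T,w_1,\dots,w_n]$. Use the samples that fix $T$, together with samples imposing (15) with $T\bar u$, $T\bar c$ and $O_v=\operatorname{int}\mathcal K$ in place of $\bar u$, $\bar c$ and $\mathcal K$. Every forecast is a rational linear combination of the columns of $W$.

A 2-coloring gives zero regret with $T=I$. Conversely, suppose $W$ has zero regret. Regret is invariant under positive scaling of $W$, so we may assume $\|T-I\|<\varepsilon$. The conditions involving $S$ give $\|w_i\|_*\ge\mu>3/4$. The cone conditions give both upper bounds in (14). Lemma 13 completes the proof. ∎

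### A.2. Proof of the last statement of Theorem 10

Take $v$, $G$ and a rational $\bar u$ from the acute-angle construction, and put $S=\Pi^{-1}(G)$. This is a finite union of rational polyhedra and does not contain $\bar u$. Hence

$$
\mu=\min\{\|a\|_*:\bar u\pm a\in S\}
$$

is positive and attained at a rational $a$. Rescale $\bar c$ so that $3/4<\mu<1$. By compactness, there is $\delta_0>0$ such that $\|w\|_*\ge3/4$ whenever both points $\bar u\pm w$ are within $\delta_0$ of $S$.

Let the columns of an invertible rational matrix $T_0$ lie in the interior of $Z$. Write $W=[T,w_1,\dots,w_n]$, and represent each constant vector $\zeta$ by $TT_0^{-1}\zeta$. Let $n_v$ have $v$ as its unique maximizer on $Z$. For a large parameter $\Lambda$, use the following samples.

- Each column of $T$ is a forecast, with the corresponding column of $T_0$ as outcome and weight $\Lambda$.
- The forecasts $\bar u\pm w_i$ have outcome $v+\Lambda n_G$ and weight one.
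- The forecasts $v+\bar c\pm w_i$ and $v+\bar c\pm(w_i+w_j+w_k)$ have outcome $v+\Lambda n_v$ and weight one.

If the hypergraph is 2-colorable, take $T=T_0$ and $w_i=\pm a$. By (11) and its analogue for $n_v$, we have $L(W)\le N\operatorname{diam}(Z)^2/2$.

Conversely, suppose $L(W)\le\delta\Lambda$ for a sufficiently small constant $\delta>0$. The first group of samples forces $\|T-T_0\|=O(\sqrt\delta)$, since a projection in the interior of $Z$ equals the projected point.

By (11) and the Hoffman argument of Lemma 7(ii), the remaining forecasts are within $O(\delta)$ of $\Pi^{-1}(G)=S$ and $\Pi^{-1}(v)=v+\mathcal K$, respectively. All conditions in (15) therefore hold up to distance $O(\sqrt\delta)$. For small enough $\delta$, this implies (14).

Taking $\delta\Lambda>2^{N^a}N\operatorname{diam}(Z)^2$ and applying Lemma 13 proves the claim. ∎
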